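\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\Null{\mathcal{I}_0}
\def\fdp{\textsc{fdp}}
\def\fnp{\textsc{fnp}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{A Local Law and a Scan Procedure for Multiple Testing\\ under Unknown Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scan procedure rejects the hypotheses whose P-values fall in an unusually crowded interval. It can beat thresholding when tails are heavy, but it looks fragile, since dependence can also crowd P-values together. We show that Gaussian dependence does not do so on short intervals, provided the correlations stay below a fixed $\rho<1$. For any such vector of $n$ scores with variances at least one, with high probability, a histogram with bins of width about $(\log n)^{-6}$ predicts the counts in all shorter intervals at once. The error is a vanishing fraction of the local level of the histogram, plus $n^{O(1/\log\log n)}$ points. The last term is sharp when the means are arbitrary. It follows that a scan calibrated against the histogram controls the false discovery proportion without knowing or estimating the covariance. We then consider power-law location models with such a Gaussian copula, where the number of non-nulls and their common effect size grow polynomially. There the procedure is asymptotically as powerful as an oracle that sees which hypotheses are true and picks the best interval at any fixed smaller level. In particular, it attains the testing boundary of the independent case.
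\end{abstract}

\section{Introduction}\label{sec:intro}

Most methods for controlling the false discovery rate (FDR), starting with that of \citet{bh} (the BH method), reject the hypotheses with the smallest P-values. For independent normal statistics with sparse means this is optimal in a precise sense \citep{acr}. In general it is not, as \citet{chi} pointed out. \citet{cya} proposed to reject the P-values in the longest interval whose estimated FDR is at most the nominal level $\alpha$. They showed that this scan procedure can improve on the BH method in power-law location models. In those models the non-null P-values gather in a narrow cluster away from the origin. \citet{ay} found the same phenomenon in testing the global null.

The analysis of the scan assumes independent P-values. Following \citet{sts}, it rests on the convergence of the empirical distribution of the null P-values to the uniform distribution. Without this, the procedure can fail completely. Suppose that all null hypotheses are true and that the z-scores are standard normal with common correlation $\rho>1-\alpha^2$. Given the common factor, the P-values are iid with a density that exceeds $1/\alpha$ on some interval, so the FDR of the scan tends to one. The BH method remains valid in this example \citep{by}. This raises a basic question about the scanning approach. When the dependence is unknown, is a cluster of P-values evidence of anything?

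Much is known about correlated normal scores at the macroscopic scale. Correlation shifts, widens or narrows their histogram \citep{efron}. It can make the usual FDR estimate inconsistent \citep{sl} and the false discovery proportion (FDP) of the BH method highly variable \citep{dr}. The empirical distribution function is close to a random mixture of normal distributions \citep{as}. A known covariance can be used to estimate the FDP \citep{fhg} or to calibrate a procedure \citep{fl}. There are also FDR bounds for adaptive procedures in terms of its condition number \citep{lb}. For the BH method itself, see the recent work of \citet{wei}. None of these results describes what a scan looks at, namely polynomially short intervals, far in the tail, at all locations simultaneously. At the opposite scale, \citet{bk} proved that the few values of a Gaussian vector closest to a prescribed level form a Poisson process in the limit, under structural conditions which they verified for spin glasses. That result concerns a single location.

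We answer the question for every Gaussian dependence structure in which no score has many near-duplicates. However distorted the histogram of the null scores may be at large scales, it has no fine structure. A narrow cluster can therefore be judged against its own neighborhood. In power-law models, doing so costs nothing asymptotically.

\subsection{Framework}

We test $n$ null hypotheses with P-values $P_1,\dots,P_n\in(0,1)$. We work with the z-scores $Z_i=\bar\Phi^{-1}(P_i)$, where $\bar\Phi=1-\Phi$ is the standard normal survival function. The set $\Null$ indexes the true nulls, and $n_1$ is the number of false ones. For $A\subset\mathbb R$, with Lebesgue measure $|A|$, put
\[
V(A)=\#\{i\in\Null: Z_i\in A\},\qquad S(A)=\#\{i\notin\Null: Z_i\in A\},\qquad R(A)=V(A)+S(A).
\]
The corresponding densities are $\bar V(A)=V(A)/|A|$ and $\bar R(A)=R(A)/|A|$. Rejecting the scores in $A$ gives the false discovery and false non-discovery proportions
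\[
\fdp(A)=\frac{V(A)}{R(A)\vee1},\qquad \fnp(A)=1-\frac{S(A)}{n_1}.
\]
Their expectations are the FDR and the false non-discovery rate (FNR).

Our assumption on the nulls involves a constant $\rho\in(0,1)$ and an integer $D\ge1$, which may grow with $n$:
\begin{equation}\label{G}
\begin{tabular}{p{0.82\textwidth}}
The vector $(Z_i:i\in\Null)$ is Gaussian with variances at least one. Each coordinate has correlation greater than $\rho$ with at most $D$ coordinates, itself included.
\end{tabular}
\end{equation}
For example, $D=1$ and $\rho=0.99$ allow every correlation matrix with off-diagonal entries at most $0.99$. The matrix may have strong factors, and its rank may be as small as a multiple of $\log n$. The means are arbitrary, so the null P-values need not be uniform.

\subsection{A locally calibrated scan procedure}\label{sec:scan}

Let $\ell$ be the smallest odd integer with $\ell\ge\log n$, and let $h=\ell^{-6}$. A \emph{bin} is an interval $[qh,(q+1)h)$ with $q\in\mathbb Z$. For an interval $J$, let $J^*$ be the concentric interval that is $\ell^5$ times as long. Thus $|J^*|=1/\ell$ when $J$ is a bin. A \emph{window} is an interval contained in a bin.

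The scan of \citet{cya} estimates the number of nulls in an interval from its probability under the null distribution. We estimate it from the surrounding scores, as in the sideband method of particle physics. For a window $I$ in the bin $J$, define
\begin{equation}\label{Vhat}
\widehat V(I)=|I|\,\bar R(J)+\frac{|I|}{\ell}\big(\bar R(J)+\bar R(J^*)\big)+M,
\end{equation}
where $M>0$ is a fixed charge per window. A \emph{region} $A$ is a finite family of disjoint windows, possibly empty. We also write $A$ for their union, and $\widehat V(A)$ for the sum of \eqref{Vhat} over the family. The procedure rejects the scores in
\begin{equation}\label{scan}
\widehat A\in\arg\max\big\{R(A)-\widehat V(A):\ A\text{ is a region},\ \widehat V(A)\le\alpha R(A)\big\}.
\end{equation}

\begin{rem}
It suffices to consider closed windows whose endpoints are scores, so the maximum is attained. It can be found in $O(n^2)$ operations by a pass through the sorted scores that records the least value of $\widehat V$ for each number of rejections.
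\end{rem}

\subsection{Contribution and contents}

Our main result, in Section~\ref{sec:law}, is a uniform local law for Gaussian vectors satisfying \eqref{G}. Its additive error has the right order in that class. In Section~\ref{sec:fdr} we deduce that the procedure \eqref{scan} controls the FDP with high probability once $M$ exceeds $D$ by a subpolynomial factor. In Section~\ref{sec:fnr} we assume unit variances and non-null scores that concentrate in a few short intervals. We show that the procedure then matches an oracle that knows the true labels, and we apply this to power-law location models. Section~\ref{sec:discussion} discusses limitations, and Section~\ref{sec:proofs} contains the proofs.

\section{A local law}\label{sec:law}

The first theorem says that the null scores in a bin are spread evenly over it.

\begin{thm}\label{thm:law}
For every $\rho\in(0,1)$ there is a constant $C$ such that the following holds under \eqref{G} for all $n\ge C$. With probability at least $1-1/n$, for every bin $J$ and every interval $I\subset J$,
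\begin{equation}\label{law}
\big|V(I)-|I|\,\bar V(J)\big|\le\frac{|I|}{\ell}\big(\bar V(J)+\bar V(J^*)\big)+D\,n^{C/\log\log n}.
\end{equation}
\end{thm}

The bound involves only observed counts. This matters because, under strong dependence, $V(J)$ need not be close to its expectation, and in the tail it can be smaller by a power of $n$. The next theorem shows that, at any given location, the term $\bar V(J^*)$ is harmless.

\begin{thm}\label{thm:ratio}
Assume \eqref{G} with all variances equal to one. The constant $C$ of Theorem~\ref{thm:law} can be chosen so that the following holds. For every $\eps>0$ there is $\Lambda$, depending only on $\eps$ and $\rho$, such that for all $n\ge\Lambda$ and every bin $J$,
\[
\P\big(\bar V(J^*)\le\Lambda\,\bar V(J)+D\,n^{C/\log\log n}\big)\ge1-\eps.
\]
\end{thm}

With unit variances, in any prescribed bin $J$, we therefore have
\[
V(I)=(1+o_P(1))\,\frac{|I|}{|J|}\,V(J)+O_P\big(D\,n^{C/\log\log n}\big),\qquad\text{uniformly over intervals }I\subset J.
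\]
The factor $D$ is needed, since $D$ identical scores form a spike of that size. The factor $n^{C/\log\log n}$ is needed too.

\begin{prp}\label{prp:sharp}
There are Gaussian vectors with unit variances and unequal means, satisfying \eqref{G} with $\rho=1/2$ and $D=1$, for which the following holds. With probability tending to one, \eqref{law} with $C=1/250$ fails for some $I$ and $J$.
\end{prp}

\begin{rem}
Theorem~\ref{thm:law} assumes only a pairwise condition, but it does not follow from the behavior of pairs. Cut $[0,1]$ into $\lceil n^{3/4}\rceil$ equal cells. Draw a random subset of $\lceil\sqrt n\rceil$ P-values uniformly from one randomly chosen cell, and draw the others uniformly from $[0,1]$. Each P-value is uniform, and each pair has joint density $1+O(n^{-1/4})$. Yet one cell holds $\sqrt n$ points where \eqref{law} would allow $n^{1/4+o(1)}$.
\end{rem}

The proof represents the scores as projections of well separated vectors on a random direction. Fine structure in the histogram then corresponds to approximate linear relations among these vectors. Such relations can be abundant, as they are for lattice points. The key estimate, Lemma~\ref{lem:moment}, shows that long relations are nevertheless rare, whatever the dimension. This yields failure probabilities small enough for a union bound over all locations and scales.

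\section{False discovery rate}\label{sec:fdr}

From now on, $C$ is the constant of Theorems~\ref{thm:law} and~\ref{thm:ratio}, and we require
\begin{equation}\label{M}
M\ge D\,n^{C/\log\log n}.
\end{equation}
For any fixed $\eta>0$, the choice $M=Dn^\eta$ satisfies \eqref{M} for large $n$. So $\rho$ need not be known, and an upper bound on $D$ is the only information used about the covariance.

\begin{thm}\label{thm:fdr}
Assume \eqref{G}, \eqref{M} and $n\ge C$. The non-null scores are arbitrary and may depend on the null scores in any way. With probability at least $1-1/n$, we have $V(A)\le\widehat V(A)$ for all regions $A$. Consequently,
\[
\P\big(\fdp(\widehat A)>\alpha\big)\le1/n\qquad\text{and}\qquad\E\big[\fdp(\widehat A)\big]\le\alpha+1/n.
\]
\end{thm}

The first conclusion is a simultaneous confidence bound of the kind introduced for thresholds by \citet{gw}. It remains valid for a region chosen by inspecting the data.

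\begin{rem}
The theorem also applies when \eqref{G} holds conditionally on some other variable. This covers null scores $Y_i+\tau_iG_i$, where $G$ is a Gaussian vector as in \eqref{G} and $(Y,\tau)$ is independent of $G$ with $\tau_i\ge1$. The law of $(Y,\tau)$ is otherwise unrestricted, so non-Gaussian latent factors are allowed.
\end{rem}

\section{False non-discovery rate}\label{sec:fnr}

We now let $n\to\infty$ with $\rho$ and $\alpha\in(0,1)$ fixed. Everything else may depend on $n$. Scanning is designed for non-null scores that concentrate, which we express as follows:
\begin{equation}\label{conc}
\begin{tabular}{p{0.82\textwidth}}
There are deterministic intervals $W_i$, $i\notin\Null$, at most $K_n$ of them distinct, such that $K_nM=o(n_1)$, $\ |\bigcup_iW_i|=o(h)$, and $\sum_{i\notin\Null}\P(Z_i\notin W_i)=o(n_1)$.
\end{tabular}
\end{equation}
Our benchmark is the random variable
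\[
\fnp^\star(\alpha')=\min\big\{\fnp(A):\ A\text{ is a union of at most }K_n\text{ intervals},\ \fdp(A)\le\alpha'\big\}.
\]
These intervals have any length and may be half-lines. The minimum is taken after seeing both the scores and the set $\Null$.

\begin{thm}\label{thm:oracle}
Assume \eqref{G} with unit variances, \eqref{M} and \eqref{conc}. Then, for every fixed $\alpha'\in(0,\alpha)$,
\[
\fnp(\widehat A)\le\fnp^\star(\alpha')+o_P(1).
\]
\end{thm}

In particular, take any threshold or single-interval scan procedure whose FDP is at most $\alpha'$ with probability tending to one. Its FNR is at least that of \eqref{scan}, up to $o(1)$. This is so even if it knows the covariance and the distribution of the alternatives.

We turn to the power-law location model of \citet{cya}, with sparse effects and dependent noise. Let $\Psi=1-\bar\Psi$ be a distribution function with a positive continuous density satisfying $\psi(x)\sim c_0x^{-\gamma-1}(\log x)^{c_1}$ as $x\to\infty$, where $c_0,\gamma>0$ and $c_1\in\mathbb R$. The test statistics and P-values are
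\begin{equation}\label{model}
X_i=\mu_i+\Psi^{-1}(\Phi(G_i)),\qquad P_i=\bar\Psi(X_i),\qquad G\sim\mathcal N(0,\Sigma).
\end{equation}
Here $\mu_i=0$ for $i\in\Null$, and $\Sigma$ is a correlation matrix with at most $D$ entries greater than $\rho$ in each row.

\begin{thm}\label{thm:power}
In the model \eqref{model}, condition \eqref{G} holds with unit variances. Suppose that the non-null effects take at most $k_n$ distinct values, all at least $\mu$, where $k_n(\log n)^6=o(\mu)$. Then \eqref{conc} holds for every $K_n\ge k_n$ with $K_nM=o(n_1)$. Hence, for such $K_n$ and under \eqref{M}, Theorems~\ref{thm:fdr} and~\ref{thm:oracle} apply.
\end{thm}

This determines when testing is possible. It also shows that a restriction on near-duplicates is unavoidable.

\begin{thm}\label{thm:boundary}
Consider the model \eqref{model} with $\mu/(\log n)^6\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that all non-null effects equal $\mu$, that \eqref{M} holds, and that $M=o(n_1)$. If $n\psi(\mu)/n_1\to0$, then the procedure \eqref{scan} has FDR at most $\alpha+o(1)$ and FNR tending to zero.
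\item[(b)] Suppose that all non-null effects equal $\mu$ and that $\Sigma$ is the identity. If $n\psi(\mu)/n_1\to\infty$, then every procedure has $\mathrm{FDR}+\mathrm{FNR}\ge1-o(1)$ for some choice of the $n_1$ non-nulls.
\item[(c)] There is a matrix $\Sigma$ with $D=n_1$ for which the following holds. If $n\bar\Psi(\mu)/n_1\to\infty$, then every procedure has $\mathrm{FDR}+\mathrm{FNR}\ge1-o(1)$ for some choice of the $n_1$ non-nulls and some common effect in $[\mu,2\mu]$.
\end{enumerate}
\end{thm}

To read this result, take $n_1\sim n^{1-\beta}$ and $\mu=n^r$, with $0<\beta<1$ and $r>0$. Under independence, a threshold that retains most non-nulls also retains about $n\bar\Psi(\mu)$ nulls or more. The boundary for thresholds is thus $r=\beta/\gamma$. By (a) and (b), the boundary for general procedures is $r=\beta/(\gamma+1)$. One procedure attains it for every $\Sigma$ with $D\le n_1n^{-\eta}$, where $\eta>0$ is fixed. By (c), once $D=n_1$ is allowed, no procedure improves on $\beta/\gamma$ in the worst case.

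\begin{rem}
Dependence can help, and the procedure then benefits automatically. Suppose that all correlations equal $\rho$. Given the common factor, the expected number of nulls in the cluster of non-nulls is at most $n^{1-r-r\gamma/(1-\rho)+o(1)}$. By Theorem~\ref{thm:oracle}, with $M$ as in (a), the FNR tends to zero as soon as $r>\beta/(1+\gamma/(1-\rho))$.
\end{rem}

\section{Discussion}\label{sec:discussion}

We have not optimized the constants. As they stand, the guarantees take effect only for very large $n$, and a practical choice of $h$ and $M$ needs further work. The example behind Proposition~\ref{prp:sharp} uses unequal means. We do not know the best additive error for centered scores, nor whether the term $\bar V(J^*)$ can be removed from \eqref{law} in all bins simultaneously.

Condition \eqref{conc} fails in the normal location model, where the non-null scores are as smoothly spread as the null ones. When the null P-values are valid, one can protect against such alternatives by adding the rejections of the procedure of \citet{by}. The FDR of the union is at most the sum of the two FDRs. Finally, our oracle rejects intervals of scores. A procedure that uses a known $\Sigma$ to remove noise from individual statistics may do better.

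\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large in terms of $\rho$, and $g$ denotes a standard normal vector. We set
\[
\delta=\sqrt{\frac{1-\rho}{2}},\qquad \kappa=\frac{64\log n}{\delta^2\log\log n},\qquad L=\ell^5.
\]
Note that $\kappa=o(\ell)$, while $e^{\kappa}$ grows faster than any power of $\ell$. We take $C\ge400/\delta^2$. Then any fixed power of $\ell$ times $e^{5\kappa}$ is eventually less than $n^{C/\log\log n}$.

Under \eqref{G}, greedy coloring splits $\Null$ into $D$ \emph{colors}, within which all correlations are at most $\rho$. If the angle between two vectors has cosine at most $\rho$, then
\begin{equation}\label{sep}
\|u-u'\|^2\ge2(1-\rho)\|u\|\|u'\|=4\delta^2\|u\|\|u'\|.
\end{equation}

\subsection{Some preliminaries}

Let $(u_i:i\in B)$ be a finite family in a Euclidean unit ball. We call a probability measure $\nu$ on $B$, with barycenter $m=\sum_i\nu_iu_i$, \emph{regular} if
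\begin{equation}\label{regular}
\max_i\nu_i\le e^{-\kappa}\qquad\text{and}\qquad\sum_i\nu_ie^{\ip{y}{u_i-m}}\le e^{\|y\|^2/(4\kappa)}\quad\text{for all }y.
\end{equation}
The first lemma is in the spirit of the decompositions of \citet{austin} and \citet{eldan}, which give up some entropy to obtain concentrated components. Its passage from an entropy inequality to \eqref{regular} is the duality of \citet{bg}.

\begin{lem}\label{lem:decomp}
The counting measure on $B$ is a finite positive combination of regular measures, plus a nonnegative remainder of mass at most $e^{5\kappa}$.
\end{lem}

\begin{proof}
We first find a regular measure on any $B'\subset B$ with at least $e^{5\kappa}$ elements. Among probability measures on $B'$, let $\nu$ maximize $\Ent(\nu)+\kappa\|m\|^2$, where $\Ent$ is the Shannon entropy and $m$ is the barycenter. Let $\nu'$ be another such measure, with barycenter $m'$. Expanding $\|m'\|^2$ around $m$, maximality reads
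\begin{equation}\label{max}
\Ent(\nu')+2\kappa\ip{m}{m'}+\kappa\|m'-m\|^2\le\Ent(\nu)+2\kappa\ip{m}{m}.
\end{equation}
In particular, $\nu$ maximizes $\nu'\mapsto\Ent(\nu')+2\kappa\ip{m}{m'}$. Hence $\nu_i\propto e^{2\kappa\ip{m}{u_i}}$ on $B'$, and $\nu_i\le e^{4\kappa}/\#B'\le e^{-\kappa}$. Given this form of $\nu$, inequality \eqref{max} says that $\KL(\nu'\,\|\,\nu)\ge\kappa\|m'-m\|^2$. By the Gibbs variational principle,
\[
\log\sum_i\nu_ie^{\ip{y}{u_i-m}}=\max_{\nu'}\big\{\ip{y}{m'-m}-\KL(\nu'\,\|\,\nu)\big\}\le\frac{\|y\|^2}{4\kappa}.
\]
So $\nu$ is regular.

Now start from the counting measure. While the support has at least $e^{5\kappa}$ elements, take a regular measure on it and subtract the largest multiple that leaves a nonnegative measure. Each step shrinks the support. What remains at the end has fewer than $e^{5\kappa}$ atoms, each of mass at most one.
\end{proof}

We study the histogram through moments of its Fourier transform, as \citet{berman} did for local times. The next bound resembles the rate $j^{-d/2}$ of \citet{halasz} for small-ball probabilities of sums of $j$ vectors in $\mathbb R^d$. Here $\kappa\delta^2/4$ plays the part of $d$, and the bound is useful for $j$ much smaller than this dimension.

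\begin{lem}\label{lem:moment}
Suppose that $\|u_i-u_k\|\ge\delta$ for $i\ne k$, and let $\nu$ be regular. For all real numbers $a_i$, all integers $j\ge1$ and all $|t|\ge\sqrt\kappa$,
\[
\E\Big|\sum_i\nu_i\,e^{\ii(a_i+t\ip{u_i}{g})}\Big|^{2j}\le2^{j/2}\,j^{-\kappa\delta^2/8}.
\]
\end{lem}

\begin{proof}
Let $\Delta=u_i-u_k$, with $i$ and $k$ drawn independently from $\nu$, and let $\Delta_1,\dots,\Delta_j$ be independent copies. Put $\lambda_q=\kappa/(8q)$. Expand the power, integrate over $g$, and bound the remaining phases by one in modulus. This bounds the left-hand side by
\begin{equation}\label{energy}
\E e^{-t^2\|\Delta_1+\dots+\Delta_j\|^2/2}\le\E e^{-\lambda_1\|\Delta_1+\dots+\Delta_j\|^2}.
\end{equation}
By \eqref{regular}, $\E e^{\ip{y}{\Delta}}\le e^{\|y\|^2/(2\kappa)}$. Also, $\|\Delta\|\ge\delta$ except with probability at most $e^{-\kappa}$, so that $\E e^{-2\lambda_q\|\Delta\|^2}\le2e^{-2\lambda_q\delta^2}$. By the Cauchy--Schwarz inequality, for any fixed $y$,
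\begin{align*}
\E e^{-\lambda_q\|y+\Delta\|^2}
&\le e^{-\lambda_q\|y\|^2}\big(\E e^{-4\lambda_q\ip{y}{\Delta}}\big)^{1/2}\big(\E e^{-2\lambda_q\|\Delta\|^2}\big)^{1/2}\\
&\le\sqrt2\,e^{-\lambda_q\delta^2}e^{-\lambda_q(1-4\lambda_q/\kappa)\|y\|^2}
\le\sqrt2\,e^{-\lambda_q\delta^2}e^{-\lambda_{q+1}\|y\|^2}.
\end{align*}
The last step uses $\frac1q(1-\frac1{2q})\ge\frac1{q+1}$. Apply this with $q=1,\dots,j$ to integrate out the summands one at a time. It follows that \eqref{energy} is at most $2^{j/2}\exp(-\delta^2\sum_{q\le j}\lambda_q)$. Finally, $\sum_{q\le j}\lambda_q\ge(\kappa/8)\log j$.
\end{proof}

We use this to compare two consecutive scales. A \emph{cell of level $k$} is an interval $[qr_k,(q+1)r_k)$, where $q\in\mathbb Z$ and $r_k=hL^{-2k}$. The cells of level $0$ are the bins. Let $M_1=8\ell De^{5\kappa}$.

\begin{lem}\label{lem:step}
Under \eqref{G}, the following holds with probability at least $1-1/n$. For every $0\le k<\ell$, every cell $J$ of level $k$, and every cell $I$ of level $k+1$ contained in $J$ or in one of its two neighbors,
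\begin{equation}\label{step}
|\bar V(I)-\bar V(J)|\le\ell^{-2}\,\bar V(J^*)+M_1/|I|.
\end{equation}
\end{lem}

\begin{proof}
\emph{Reduction to one class.} Split each color according to the standard deviation of $Z_i$. Those of at least $n^4$ form one class. The others are grouped by the dyadic ranges $[\tau,2\tau)$, $\tau=1,2,4,\dots$ There are at most $8\ell D$ classes. It suffices to prove \eqref{step} for the counts of each class, with $e^{5\kappa}$ in place of $M_1$.

In a class of the first kind, the difference of two scores has standard deviation at least $2\delta n^4$, by \eqref{sep}. Outside an event of probability $O(n^{-2})$, no such class has two scores within distance one. Each of them then satisfies $|\bar V(I)-\bar V(J)|\le1/|I|$.

Now fix a class with range $[\tau,2\tau)$ and a level $k$, and let $V$ count this class only. Write $r=r_k$ and $\sigma=Lr/(8\ell)<1$. Choose vectors with $\ip{u_i}{u_{i'}}=\operatorname{Cov}(Z_i,Z_{i'})/(4\tau^2)$. Their norms lie in $[1/2,1]$, so they are $\delta$-separated by \eqref{sep}. We may represent the scores of the class as
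\[
Z_i=Z_i^\circ+\sigma\ip{u_i}{g},
\]
where $Z^\circ$ is independent of $g$ and Gaussian, with the mean of $Z$ and $1-\sigma^2/(4\tau^2)$ times its covariance. We condition on $Z^\circ$.

For a cell $J$ with center $x$, let $B=\{i:|Z_i^\circ-x|\le Lr/4\}$. Outside an event of probability $2ne^{-\ell^2/2}$, we have $|Z_i-Z_i^\circ|\le\sigma\ell=Lr/8$ for all $i$. In that case, for every $J$,
\begin{equation}\label{pop}
\{i:|Z_i-x|\le2r\}\subset B\qquad\text{and}\qquad\#B\le V(J^*).
\end{equation}

\emph{Smoothing.} Fix $J$ and $I$, and put $s=|I|/L=r/L^3$. For an interval $U$, let $\chi_U^-\le\mathbf 1_U\le\chi_U^+$ be the trapezoids of height one with ramps of width $s$ just inside and just outside $U$. The function $\mathbf 1_I/|I|-\mathbf 1_J/|J|$ lies between the two functions $\chi_I^\pm/|I|-\chi_J^\mp/|J|$. Let $f$ be either of them. Then $f$ vanishes outside $[x-2r,x+2r]$, and
\[
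\sup|f|\le1/|I|,\qquad\textstyle\int|f|\le3,\qquad\big|\int f\big|\le2/L.
\]
Its Fourier transform $\tilde f(t)=\int f(z)e^{-\ii tz}dz$ satisfies
\begin{equation}\label{fourier}
|\tilde f(t)|\le\frac2L+6r|t|,\qquad\frac1{2\pi}\int|\tilde f|\le\frac{L^3}{r}.
\end{equation}
The first bound follows from the properties just listed. For the second, note that $\chi_U^\pm$ is the indicator of an interval of length $|U|\pm s$, convolved with a uniform density of width $s$. By Cauchy--Schwarz and Plancherel, $\frac1{2\pi}\int|\tilde\chi_U^\pm|\le\sqrt{2|U|/s}$. The two terms of $f$ thus contribute $\sqrt2\,(L^{5/2}+L^{3/2})/r\le L^3/r$.

\emph{Low and high frequencies.} By Lemma~\ref{lem:decomp}, the counting measure on $B$ equals $\sum_bc_b\nu^{(b)}$ plus a remainder, with each $\nu^{(b)}$ regular and $\sum_bc_b\le\#B$. Put $\varphi_b(t)=\sum_i\nu_i^{(b)}e^{\ii tZ_i}$. Fourier inversion gives
\begin{equation}\label{inversion}
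\Big|\sum_{i\in B}f(Z_i)\Big|\le\frac{e^{5\kappa}}{|I|}+\sum_b\frac{c_b}{2\pi}\int|\tilde f(t)|\,|\varphi_b(t)|\,dt.
\end{equation}
Let $T=\sqrt\kappa/\sigma=8\ell\sqrt\kappa/(Lr)$. By \eqref{fourier} and $|\varphi_b|\le1$, the range $|t|\le T$ contributes at most
\[
\#B\,\Big(\frac TL+rT^2\Big)\le\#B\,\frac{72\,\ell^2\kappa}{L^2r}\le\#B\,\frac{\ell^3}{2L^2r}.
\]
Let $Q$ be the contribution of $|t|>T$. In this range $\sigma|t|\ge\sqrt\kappa$, so Lemma~\ref{lem:moment} applies to $\varphi_b(t)$. Take $j=\lceil\sqrt{\log n}\,\rceil$, for which $j^{-\kappa\delta^2/8}\le n^{-4}$. Minkowski's inequality and \eqref{fourier} give $\E Q^{2j}\le(\#B\,L^3/r)^{2j}\,2^{j/2}n^{-4}$. By Markov's inequality,
\[
\P\Big(Q>\frac{\#B}{L^2r}\Big)\le L^{10j}\,2^{j/2}\,n^{-4}=n^{-4+o(1)}.
\]
Outside this event, \eqref{inversion} is at most $e^{5\kappa}/|I|+\ell^{-2}\,\#B/(Lr)$. Together with \eqref{pop} and $|J^*|=Lr$, this is the required bound.

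\emph{Union bound.} Only cells $J$ with $B\ne\emptyset$ need attention, and each index belongs to $B$ for at most $L$ cells. For each $J$ there are $3L^2$ cells $I$ and two functions $f$. Summing over classes and levels, the total failure probability is at most
\[
6n\ell L^3\,n^{-4+o(1)}+2n^2\ell\, e^{-\ell^2/2}+O(n^{-2})\le1/n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

Work on the event of Lemma~\ref{lem:step}. Let $J=J_0\supset J_1\supset\cdots$ be nested cells of levels $0,1,\dots,\ell$, and put $b_k=\bar V(J_k)\vee\bar V(J_k^*)$. Since $L$ is odd, $J_k^*$ is a union of $L$ cells of level $k$. For $k\ge1$, each of them lies in $J_{k-1}$ or in one of its neighbors. By \eqref{step}, both $\bar V(J_k)$ and $\bar V(J_k^*)$ are within $\ell^{-2}b_{k-1}+M_1/r_k$ of $\bar V(J_{k-1})$. Hence $b_k\le(1+\ell^{-2})b_{k-1}+M_1/r_k$, which gives $b_k\le2(b_0+2M_1/r_k)$ for $k\le\ell$. Summing the increments,
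\begin{equation}\label{chain}
|\bar V(J_k)-\bar V(J)|\le2k\ell^{-2}b_0+3M_1/r_k.
\end{equation}

Let $I\subset J$ be an interval with $|I|\ge n^{-2}$, and let $k$ be the first level with $r_k\le|I|/L$. Then $r_k>|I|/L^3$, so $k=O(\log n/\log\log n)=o(\ell)$. The interval $I$ lies between two unions of cells of level $k$ in $J$, whose lengths are within $2r_k$ of $|I|$. Applying \eqref{chain} to these cells,
\[
\big|V(I)-|I|\bar V(J)\big|\le|I|\,b_0\Big(\frac2L+\frac{4k}{\ell^2}\Big)+6L^3M_1\le\frac{|I|\,b_0}{\ell}+6L^3M_1.
\]
If $|I|<n^{-2}$, enlarge $I$ within $J$ to length $n^{-2}$ and use $b_0\le n/h$. This gives $V(I)\le1+6L^3M_1$, while $|I|\bar V(J)\le1$. In both cases \eqref{law} follows, because $1+6L^3M_1\le Dn^{C/\log\log n}$.

\subsection{Proof of Theorem~\ref{thm:ratio}}

We use the following consequence of Markov's inequality several times. Suppose that finitely many events carry fixed nonnegative weights, and that each fails with probability at most $\eps$. Then, with probability at least $1-2\eps$, those that occur carry at least half of the total weight.

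Let $M_2=2De^{5\kappa}$. We first show that Gaussian noise spreads any large group of points over all nearby intervals.

\begin{lem}\label{lem:spread}
For every $\eps>0$ there is $c\in(0,1/2]$, depending only on $\eps$ and $\rho$, such that the following holds for $n$ large in terms of $\eps$ and $\rho$. Let $(G_i:i\in B)$ be a centered Gaussian vector as in \eqref{G}, with unit variances and $\#B\ge M_2$. Let $|a_i|\le2$, and let $U\subset[-2,2]$ be an interval with $|U|\ge h$. Then
\[
\P\big(\#\{i\in B:a_i+G_i\in U\}\ge c\,|U|\,\#B\big)\ge1-\eps.
\]
\end{lem}

\begin{proof}
Write $G_i=\ip{u_i}{g}$ with unit vectors $u_i$, and apply Lemma~\ref{lem:decomp} to each color. The regular components have total mass at least $\#B/2$, and each is supported on $\delta$-separated vectors. By the observation above, it suffices to show, for one such component $\nu$, that $\nu\{i:a_i+G_i\in U\}\ge4c|U|$ with probability at least $1-\eps/2$.

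Let $m$ be the barycenter of $\nu$. Put $w_i=u_i-m$, $Y_i=a_i+\ip{w_i}{g}$ and $\varphi(t)=\sum_i\nu_ie^{\ii tY_i}$. The covariance of $e^{\ii tY_i}$ and $e^{\ii tY_k}$ has modulus
\[
\big|e^{-t^2\|w_i-w_k\|^2/2}-e^{-t^2(\|w_i\|^2+\|w_k\|^2)/2}\big|\le t^2|\ip{w_i}{w_k}|.
\]
Expanding \eqref{regular} at $y=0$ gives $\sum_k\nu_k\ip{w_i}{w_k}^2\le\|w_i\|^2/(2\kappa)\le2/\kappa$. Separation gives $\E|\varphi(t)|^2\le e^{-\kappa}+e^{-t^2\delta^2/2}$. Hence
\[
\E|\varphi(t)-\E\varphi(t)|\le e^{-\kappa/2}+\min\big\{|t|(2/\kappa)^{1/4},\,e^{-t^2\delta^2/4}\big\}.
\]
Let $\omega$ be the triangular density on $[-s,s]$, where $s=|U|/2$, and let $F(y)=\sum_i\nu_i\,\omega(Y_i-y)$. The Fourier transform of $\omega$ takes values in $[0,1]$ and has integral $2\pi/s$. Therefore
\[
\E\sup_y|F(y)-\E F(y)|\le\frac{e^{-\kappa/2}}{s}+\int\min\big\{|t|(2/\kappa)^{1/4},\,e^{-t^2\delta^2/4}\big\}\,dt\longrightarrow0.
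\]

Let $y_0$ be the center of $U$ minus $\ip{m}{g}$. Choose $b=b(\eps)$ so that $|y_0|\le b$ with probability at least $1-\eps/4$. All but at most one of the norms $\|w_i\|$ lie in $[\delta/2,2]$, and the exception has weight at most $e^{-\kappa}$. So there is $c'=c'(b,\delta)>0$ such that $\E F(y)\ge2c'$ for all $|y|\le b$. With probability at least $1-\eps/2$, we thus have
\[
\nu\{i:a_i+G_i\in U\}\ge sF(y_0)\ge c'|U|/2.\qedhere
\]
\end{proof}

The idea for the theorem is as follows. Suppose that the null scores near $J$ were far outnumbered by those a little farther away. A small perturbation would then greatly increase a weighted count around $J$. This is unlikely if the perturbation is reversible.

Fix $\eps$ and take $c$ from Lemma~\ref{lem:spread}. Choose an integer $p\ge1$ so large that $\theta=2p/c$ satisfies $\theta^2e^{-p}\le1/2$. Let $Z$ be the vector of null scores, $a$ its mean, and $G$ an independent copy of $Z-a$. With $\sigma=p/\ell$, define
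\[
Z'=a+\sqrt{1-\sigma^2}\,(Z-a)+\sigma G.
\]
The pair $(Z,Z')$ is exchangeable. Primes will denote quantities computed from $Z'$.

The intervals $U_q=J^*+q/\ell$, $q\in\mathbb Z$, partition the line. Put
\[
\Gamma=M_2+\sum_qe^{-|q|}\,V(U_q).
\]
Call $q$ \emph{heavy} if $V(U_q)\ge M_2$. Let $\Gamma_{\rm near}$ and $\Gamma_{\rm far}$ be the parts of the sum coming from heavy $q$ with $|q|\le p$ and $|q|>p$, respectively. Then
\begin{equation}\label{Gamma}
\Gamma\le4M_2+\Gamma_{\rm near}+\Gamma_{\rm far}.
\end{equation}

With probability $1-o(1)$ we have $\sigma^2\max_i|Z_i-a_i|\le1/\ell$. Condition on such a $Z$. If $Z_i\in U_q$ and $x_q$ is the center of $U_q$, then $(Z_i'-x_q)/\sigma$ equals $G_i$ plus a constant of modulus at most $3/(2p)$. Apply Lemma~\ref{lem:spread} to the indices with $Z_i\in U_q$, for a heavy $q$. Each of the following events has probability at least $1-\eps$:
\begin{itemize}
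\item when $|q|>p$, at least $(c/p)V(U_q)$ of them have $Z_i'\in U_{q-p\,\mathrm{sign}(q)}$;
\item when $|q|\le p$, at least $(c/p)V(U_q)$ of them have $Z_i'\in U_0$;
\item when $|q|\le p$, at least $(ch/\sigma)V(U_q)$ of them have $Z_i'\in J$.
\end{itemize}
Different $q$ involve disjoint sets of indices. Apply the observation on weighted events to each of the three families, with weights $e^{-|q|}V(U_q)$. With probability at least $1-6\eps-o(1)$,
\begin{equation}\label{after}
\Gamma'\ge M_2+\frac{e^p\,\Gamma_{\rm far}+\Gamma_{\rm near}}{\theta}\qquad\text{and}\qquad\bar V'(J)\ge\frac{\ell\,\Gamma_{\rm near}}{\theta}.
\end{equation}

Since $\theta\ge4$, \eqref{Gamma} and \eqref{after} imply $\Gamma\le\theta\Gamma'$. By exchangeability, $\Gamma'\le\theta\Gamma$ also has probability at least $1-6\eps-o(1)$. Suppose that this inequality and \eqref{after} both hold. Then $\Gamma_{\rm far}\le\theta e^{-p}\Gamma'\le\Gamma/2$, so \eqref{Gamma} gives $\Gamma\le8M_2+2\Gamma_{\rm near}$. Therefore
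\[
\bar V'(J^*)\le\ell\,\Gamma'\le\ell\theta\,(8M_2+2\Gamma_{\rm near})\le8\theta\ell M_2+2\theta^2\,\bar V'(J).
\]
This has probability at least $1-12\eps-o(1)$, where the $o(1)$ depends only on $n$ and $p$. For large $n$ we have $8\theta\ell M_2\le Dn^{C/\log\log n}$. Since $Z'$ has the law of $Z$, the theorem follows on replacing $\eps$ by $\eps/13$.

\subsection{Proof of Proposition~\ref{prp:sharp}}

Let $d=\lfloor\log n/(14\log\log n)\rfloor$ and $b=\lfloor e^{d/16}\rfloor$. By Hoeffding's inequality, two random points of $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. So there are unit vectors $u_1,\dots,u_b\in\mathbb R^d$ with pairwise inner products at most $1/2$. Form $\lfloor n/b\rfloor$ independent blocks of null scores $x_q+\ip{u_i}{g_q}$, $i\le b$. Here the $x_q$ are centers of bins, at mutual distances at least $n$.

All coordinates of $g_q$ are at most $h/(4d)$ in modulus with probability at least $(h/(8d))^d\ge\ell^{-7d}\ge n^{-1/2-o(1)}$. There are $n^{1-o(1)}$ blocks, so with probability tending to one this happens for some $q$. With probability tending to one, moreover, no score is farther than $n/3$ from its mean. Let $J$ be the bin centered at such an $x_q$, and let $I$ be its closed middle half. Then $V(I)=V(J)=V(J^*)=b$. The left-hand side of \eqref{law} is $b/2$, and the first term on the right is at most $b/\ell$. Since $b=n^{(1+o(1))/(224\log\log n)}$, the inequality fails for $C=1/250$.

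\subsection{Proof of Theorem~\ref{thm:fdr}}

Since $V\le R$, inequalities \eqref{law} and \eqref{M} give $V(I)\le\widehat V(I)$ for every window. Summing gives the same for every region. On this event, $V(\widehat A)\le\widehat V(\widehat A)\le\alpha R(\widehat A)$. On its complement, which has probability at most $1/n$, the FDP is at most one.

\subsection{Proof of Theorem~\ref{thm:oracle}}

Fix $\eps>0$ and take $\Lambda$ from Theorem~\ref{thm:ratio}. Call a bin \emph{good} if $\bar V(J^*)\le\Lambda\bar V(J)+M$. Let $W$ be the part of $\bigcup_iW_i$ that lies in good bins. For large $n$, each component of $\bigcup_iW_i$ is shorter than $h$ and meets at most two bins. Hence $W$ is a union of at most $2K_n$ disjoint windows. Also, the expected number of non-null scores outside $W$ is at most $(2\eps+o(1))n_1$. With probability at least $1-2\sqrt\eps-o(1)$, this number is at most $\sqrt\eps\,n_1$ and the conclusion of Theorem~\ref{thm:law} holds. We work on this event. The $o(\cdot)$ terms below are deterministic.

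Let $I$ be a window in a good bin $J$. Then
\[
\frac{|I|}{\ell}\big(\bar V(J)+\bar V(J^*)\big)\le\frac{\Lambda+1}{\ell}\,|I|\bar V(J)+M,
\]
so \eqref{law} gives $|I|\bar V(J)\le(1+o(1))(V(I)+2M)$. The non-null scores contribute at most $3n_1|I|/h$ to \eqref{Vhat}. Consequently,
\begin{equation}\label{tight}
\widehat V(I)\le(1+o(1))\,V(I)+5M+3n_1|I|/h.
\end{equation}

Let $A$ attain $\fnp^\star(\alpha')$, and put $A'=A\cap W$. This is a region with at most $3K_n$ windows, all in good bins, and $|A'|=o(h)$. Moreover,
\[
S(A')\ge S(A)-\sqrt\eps\,n_1,\qquad V(A')\le V(A)\le\frac{\alpha'}{1-\alpha'}\,S(A)=O(n_1).
\]
Summing \eqref{tight} and using $K_nM=o(n_1)$, we get $\widehat V(A')\le V(A')+o(n_1)$. For large $n$, therefore,
\[
\alpha R(A')-\widehat V(A')\ge\alpha S(A')-(1-\alpha)V(A')-o(n_1)\ge(\alpha-\alpha')S(A)-2\sqrt\eps\,n_1.
\]
If the last expression is nonnegative, then $A'$ is feasible in \eqref{scan}. Since $V(\widehat A)\le\widehat V(\widehat A)$, we obtain
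\[
S(\widehat A)\ge R(\widehat A)-\widehat V(\widehat A)\ge R(A')-\widehat V(A')\ge S(A)-2\sqrt\eps\,n_1.
\]
Otherwise $S(A)<2\sqrt\eps\,n_1/(\alpha-\alpha')$. In both cases, $\fnp(\widehat A)\le\fnp(A)+2\sqrt\eps/(\alpha-\alpha')$. As $\eps$ is arbitrary, the theorem follows.

\subsection{Proof of Theorem~\ref{thm:power}}

We have $Z_i=\zeta(X_i)$ with $\zeta=\bar\Phi^{-1}\circ\bar\Psi$. For $i\in\Null$ this gives $Z_i=G_i$, which proves \eqref{G}. Writing $\phi$ for the normal density,
\[
\zeta'(x)=\frac{\psi(x)}{\bar\Psi(x)}\cdot\frac{\bar\Phi(\zeta(x))}{\phi(\zeta(x))}=O(1/x),\qquad x\to\infty,
\]
because $\bar\Psi(x)\sim x\psi(x)/\gamma$ and $\bar\Phi/\phi$ is bounded on $[0,\infty)$. Choose $b_n\to\infty$ with $k_nb_n=o(\mu h)$, and set $W_i=\zeta([\mu_i-b_n,\mu_i+b_n])$. At most $k_n$ of these intervals are distinct, and their union has length $O(k_nb_n/\mu)=o(h)$. Finally, $\P(Z_i\notin W_i)=\Psi(-b_n)+\bar\Psi(b_n)\to0$.

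\subsection{Proof of Theorem~\ref{thm:boundary}}

For (a), take $k_n=K_n=1$ in the previous proof, and call the resulting interval $W$. Let $b_n$ grow slowly enough that $b_nn\psi(\mu)=o(n_1)$. Then $\E V(W)=o(n_1)$ and $\E S(W)\sim n_1$. Hence $\fdp(W)$ and $\fnp(W)$ tend to zero in probability, and so does $\fnp^\star(\alpha/2)$. Theorems~\ref{thm:fdr} and~\ref{thm:oracle}, with bounded convergence, give the claim.

For (b) and (c) we draw the non-nulls at random. Let $\pi_i$ be the posterior probability that $i$ is non-null. Suppose that
\begin{equation}\label{post}
\E\sum_i\pi_i^2=\E\sum_{i\notin\Null}\pi_i=o(n_1).
\end{equation}
(The first equality always holds.) Consider a procedure making $R$ rejections, of which $S$ are correct, and fix $b>1$. By the Cauchy--Schwarz inequality,
\[
\E\big[S\,\mathbf 1\{R\le bn_1\}\big]\le\Big(bn_1\E\sum_i\pi_i^2\Big)^{1/2}=o(n_1).
\]
When $R>bn_1$, the FDP is at least $1-1/b$. So the average of $\mathrm{FDR}+\mathrm{FNR}$ over the prior is at least $1-1/b-o(1)$. Since $b$ is arbitrary, it remains to verify \eqref{post}. Put $N=\lfloor n/n_1\rfloor$, which tends to infinity in both cases. Indices left over below are null and independent of the rest.

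For (b), form $n_1$ groups of $N$ indices, and choose one non-null uniformly and independently in each. Within a group, $\pi_i$ is proportional to the likelihood ratio $\psi(X_i-\mu)/\psi(X_i)$. At the non-null index this ratio is $O_P(1/\psi(\mu))$. At any $X_i\in[\mu-1,\mu+1]$ it is at least a positive constant times $1/\psi(\mu)$. The number of nulls of the group in that interval tends to infinity in probability, because $N\psi(\mu)\to\infty$. So the posterior probability of the non-null index tends to zero in probability, which gives \eqref{post}.

For (c), let $\Sigma$ have $N$ diagonal blocks of ones, each of size $n_1$. Choose one block uniformly to be non-null, with a common effect drawn uniformly from $[\mu,2\mu]$. Each block shows a single value $x$, and its posterior probability is proportional to
\[
\frac{\Psi(x-\mu)-\Psi(x-2\mu)}{\mu\,\psi(x)}.
\]
At the non-null block this ratio is $O_P(1/(\mu\psi(\mu)))$. At any $x\in[\mu,2\mu]$ it is at least a positive constant times $1/(\mu\psi(\mu))$. The number of null blocks with a value in that interval tends to infinity in probability, because $N\bar\Psi(\mu)\to\infty$. Again \eqref{post} follows.

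\end{document}
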